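\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\hI}{\hat{\mathcal{I}}}
\newcommand{\bTheta}{\bm{\Theta}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\wnorm}[1]{[\![#1]\!]}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\title{Sharp Convergence Rates in the Deep-Layer Limit of\\
Neural Networks with Dense Layer Connectivities}
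\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Densely connected neural networks turn into nonlinear integral equations as their depth $L$ grows. For the dense non-local (DNL) framework, Huang, Su, Tai and Wu proved that the regularized learning problems converge too, but gave no rate. We show that, for locally Lipschitz losses, the optimal values converge at the rate $1/L$, and that this order is attained for every architecture in the framework. The result covers ReLU networks, uses no extra regularity of minimizers, and holds for every Sobolev exponent $p\ge2$ in the penalty on the dense connections, including the original exponent $p=3$. For the squared loss and almost all labels, the fitted outputs converge at the rate $L^{-1/2}$. For the quadratic penalty we also obtain rates for the optimal parameters: an algebraic rate for every analytic model, and the optimal rate $1/L$ under quadratic growth. Examples show that smoothness alone gives no rate for the parameters. The proofs compensate the discretization error of the last layer by a surplus in the regularizer.
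\end{abstract}

\section{Introduction}

How the layers of a deep neural network (DNN) are wired largely decides whether it can be trained at great depth. Residual networks (ResNets) \cite{he} add a shortcut around each layer. DenseNets \cite{densenet} go further and give each layer access to all earlier states. Either wiring can be combined with convolutions or with non-local operations such as attention \cite{vaswani}.

Reading the layer index as time gives a continuous model of such a network, which for ResNets is an ordinary differential equation \cite{e,haber}. Thorpe and van Gennip \cite{tvg} proved that the regularized learning problems of ResNets $\Gamma$-converge to an optimal control problem, and similar theorems are known for unrolled networks \cite{hgw,linwu}. The work closest to ours is that of Huang, Su, Tai and Wu \cite{hstw}. They introduced the dense non-local (DNL) framework and identified its limit as a nonlinear Volterra equation. With a $W^{1,3}$ penalty on the dense connections, they proved that the optimal values converge and that minimizers converge along subsequences \cite[Theorem~1]{hstw}. Their only rate, $O(L^{-1/3})$, concerns the states for a fixed parameter.

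Less is known about the speed at which learning problems converge, a question raised in \cite{celledoni}. For ResNets, the order $1/L$ for values and minimizers was conjectured in Section~2 of the March 2019 preprint version of \cite{tvg}. Huan and Yuan \cite{huanyuan} obtain a first-order depth error for residual Transformer layers with compactly constrained controls, and use it to compare optimal values. The bounds of \cite{chaintron,gibson} concern ResNets after a fixed number of gradient steps. In optimal control, error estimates for the Euler scheme are available under coercivity conditions \cite{dontchev} and, for Volterra equations, within classes of Lipschitz controls \cite{belbas}. Jin \cite{jin} proves first-order convergence of minimum actions by means of slope bounds for the minimizing paths.

Dense connectivity brings a difficulty that these works do not meet. The connection weights form a kernel of two time variables, and the output depends on the trace of this kernel on an edge of the unit square. For a $W^{1,p}$ kernel, the trace inequality bounds the discretization error on that edge only by $O(L^{-(1-1/p)})$. Higher regularity of minimizers is not at hand, because the activation and the spectral norm are nonsmooth and the cubic penalty is degenerate. \textit{The key point of this paper is that, in passing between the discrete and continuous problems, the regularizer drops by a boundary term which pays for the trace error, up to a remainder of order $1/L$.} This leads to the following results.
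\begin{itemize}
\item[(i)] We extend \cite[Theorem~1]{hstw} to all exponents $p\ge2$ and all matrix norms, and prove the rate $1/L$ for the optimal values when the loss is locally Lipschitz. For every architecture we give training sets with a matching lower bound. We deduce the rate $L^{-1/2}$ for the fitted outputs, for the squared loss and almost all labels.
\item[(ii)] For the quadratic penalty we prove rates for the minimizers. The rate is algebraic for analytic models, with no nondegeneracy assumption, and is $1/L$ under quadratic growth. We show that the exponent can be arbitrarily small for analytic models, and that convergence can be arbitrarily slow for $C^\infty$ models.
\end{itemize}

Section~\ref{sec:dnl} recalls the DNL framework. Section~\ref{sec:limit} describes its limit and states the main results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:examples} contains the examples showing sharpness, and Section~\ref{sec:conclusion} closes with open questions.

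\section{The dense non-local (DNL) framework}\label{sec:dnl}

Throughout, $L\ge2$, $\tau=1/L$, $t_l=l\tau$ and $I_l=(t_{l-1},t_l]$. We fix $p\in[2,\infty)$ and put $p'=p/(p-1)$. Vectors carry the Euclidean norm $|\cdot|$, and $\|\cdot\|$ is an arbitrary fixed norm on $\R^{n\times n}$.

For an input $d\in\R^n$, the DNL network of \cite{hstw} computes
\[
x^l=V^l\phi\Big(U^l\cA(T^l;d)+a^l+\tau\sum_{k=1}^{l}\big[W^{l,k}\cA(T^l;x^{k-1})+c^{l,k}\big]\Big)+b^l,\qquad 0\le l\le L.
\]
Here $U^l,V^l,W^{l,k}\in\R^{n\times n}$, $a^l,b^l,c^{l,k}\in\R^n$ and $T^l\in(\R^{n\times n})^3$. The activation $\phi$ acts componentwise. The choice $\cA(T;x)=T_3x$ gives a DenseNet, and $\cA(T;x)=\operatorname{softmax}(T_1x(T_2x)^\top/\sqrt n)\,T_3x$ gives dense self-attention.

Let $\mathbb X$ be the space of tuples $\theta=(T,U,a,V,b)$, and let $\mathbb Y=\R^{n\times(n+1)}$ be the space of block matrices $K=(W,c)$. Their norms are given by
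\[
|\theta|^2=\sum_{i=1}^3\|T_i\|^2+\|U\|^2+|a|^2+\|V\|^2+|b|^2,\qquad |K|^p=\|W\|^p+|c|^p.
\]
With $f(\theta,z)=V\phi(U\cA(T;d)+a+z)+b$ and $h(\theta,x)=(\cA(T;x),1)\in\R^{n+1}$, the network reads
\begin{equation}\label{eq:disc}
x^l=f(\theta^l,z^l),\qquad z^l=\tau\sum_{k=1}^lK^{l,k}h(\theta^l,x^{k-1}),\qquad 0\le l\le L.
\end{equation}
We write $\Omega_L$ for the space of parameters $\Theta_L=((\theta^l)_{0\le l\le L},(K^{l,k})_{1\le k\le l\le L})$, and we always extend the kernel by $K^{k,l}=K^{l,k}$. The regularizer is $\cR_L=\cR_L^{\theta}+\cR_L^{K}$, where
\begin{align*}
\cR_L^{\theta}(\Theta_L)&=\tau\sum_{l=1}^L|\theta^l|^2+\tau^{-1}\sum_{l=1}^L|\theta^l-\theta^{l-1}|^2,\\
\cR_L^{K}(\Theta_L)&=\tau^2\sum_{l,k=1}^L|K^{l,k}|^p+2\sum_{l=1}^L\Delta_l,\qquad
\Delta_l=\tau^{2-p}\sum_{k=2}^L|K^{l,k}-K^{l,k-1}|^p.
\end{align*}
By symmetry, the factor $2$ accounts for the differences in the first index. For $p=3$ and the spectral norm, $\cR_L$ is exactly the regularizer of \cite{hstw}. We call the choice of $p=2$ and the Frobenius norm the \emph{quadratic case}.

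Given training data $\{(d_m,g_m)\}_{m=1}^M$ and a loss $\ell$, the learning problem is
\[
(\mathcal P_L):\qquad v_L=\inf_{\Omega_L}\fL_L,\qquad \fL_L=F_L+\cR_L,\qquad
F_L(\Theta_L)=\frac1M\sum_{m=1}^M\ell\big(x^L(d_m;\Theta_L),g_m\big).
\]

\section{Deep-layer limit of the DNL framework: continuous model and main results}\label{sec:limit}

\subsection{The continuous-time learning problem}

Bold letters denote functions of time. Let $Q=(0,1)^2$ and
\[
\Omega=\big\{\bTheta=(\btheta,\bK)\in H^1((0,1);\mathbb X)\times W^{1,p}(Q;\mathbb Y):\ \bK(t,s)=\bK(s,t)\big\}.
\]
The limit of \eqref{eq:disc} found in \cite{hstw} is
\begin{equation}\label{eq:cont}
\bx(t)=f(\btheta(t),\bz(t)),\qquad \bz(t)=\int_0^t\bK(t,s)\,h(\btheta(t),\bx(s))\,ds,\qquad 0\le t\le1.
\end{equation}
For $p=2$ the kernel may be unbounded, so we read $\bK(t,\cdot)\in L^p(0,1)$ as a trace. We set $\cR=\cR^\theta+\cR^K$ with
\[
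\cR^\theta(\bTheta)=\int_0^1|\btheta|^2+|\btheta'|^2,\qquad
\cR^K(\bTheta)=\int_Q|\bK|^p+|\partial_t\bK|^p+|\partial_s\bK|^p,
\]
and consider
\[
(\mathcal P):\qquad v=\inf_{\Omega}\fL,\qquad \fL=F+\cR,\qquad
F(\bTheta)=\frac1M\sum_{m=1}^M\ell\big(\bx(1;d_m;\bTheta),g_m\big).
\]
The set of minimizers of $(\mathcal P)$ is denoted by $\cM$, and $\dist$ is the distance in $\Omega$. In the quadratic case $\Omega$ is a Hilbert space with $\|\bTheta\|_\Omega^2=\cR(\bTheta)$.

\subsection{Main convergence results}

We use two extension operators and two sampling operators.

\begin{definition}\label{def:ext}
Given nodes $0\le s_1<\dots<s_L=1$, let $N_k$ be the continuous function on $[0,1]$ that is constant on $[0,s_1]$, is affine between consecutive nodes, and satisfies $N_k(s_j)=\delta_{kj}$. To $\Theta_L\in\Omega_L$ we assign $(\btheta,\bK)\in\Omega$, where $\btheta$ is the piecewise linear function with $\btheta(t_l)=\theta^l$ and
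\[
\bK(t,s)=\sum_{l,k=1}^LK^{l,k}N_l(t)N_k(s).
\]
This pair is denoted by $\hI_L\Theta_L$ if $s_k=t_k$, and by $E_L\Theta_L$ if $s_k=(k-1)/(L-1)$.
\end{definition}

\begin{definition}
For $\bTheta\in\Omega$, both $S_L\bTheta\in\Omega_L$ and $P_L\bTheta\in\Omega_L$ have $\theta^l=\btheta(t_l)$. For $1\le k\le l\le L$ their kernels are, respectively,
\[
\tau^{-2}\int_{I_l\times I_k}\bK\qquad\text{and}\qquad\tau^{-1}\int_{I_k}\bK(t_l,s)\,ds.
\]
\end{definition}

The operators $\hI_L$ and $S_L$ are those of \cite{hstw}, while $E_L$ and $P_L$ appear only in the proofs. Our assumptions are the following.
\begin{itemize}
\item[$(A_1)$] $\phi$ is Lipschitz and $\phi(0)=0$.
\item[$(A_2)$] $\cA$ is locally Lipschitz, and $|\cA(T;x)|\le\mathcal G(T)|x|$ for a continuous function $\mathcal G$.
\item[$(A_3)$] $\ell$ is nonnegative and continuous in its first argument.
\end{itemize}

\begin{remark}
These conditions follow from the assumptions of the same names in \cite{hstw}. They hold for ReLU and $\tanh$, and for both choices of $\cA$ above. The condition $\phi(0)=0$ is used only in Section~\ref{sec:examples}.
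\end{remark}

\begin{theorem}[Rate for the learning problem]\label{thm:main}
Let $p\ge2$, let the matrix norm be arbitrary, and assume $(A_1)$--$(A_3)$.
\begin{itemize}
\item[(i)] Both problems have minimizers, and $v_L\to v$. If $\Theta_L^*$ minimizes $\fL_L$, then every subsequence of $\{\hI_L\Theta_L^*\}_L$ has a further subsequence converging weakly in $\Omega$ to a point of $\cM$. This convergence is uniform if $p>2$, and is strong in $\Omega$ if the matrix norm is strictly convex.
\item[(ii)] Suppose that each $\ell(\cdot,g_m)$ is locally Lipschitz, and let $B>0$. There is a constant $C$ such that, for all $L\ge2$,
\begin{equation}\label{eq:rate}
|v_L-v|\le C/L.
\end{equation}
Moreover, whenever $\cR(\bTheta)\le B$ and $\cR_L(\Theta_L)\le B$,
\begin{align}
\fL_L(S_L\bTheta)-v_L&\le\fL(\bTheta)-v+C/L,\label{eq:down}\\
\fL(\hI_L\Theta_L)-v&\le2\big(\fL_L(\Theta_L)-v_L\big)+C/L.\label{eq:up}
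\end{align}
The training set enters $C$ only through bounds for $|d_m|$, for $\ell(0,g_m)$ and for the local Lipschitz constants of $\ell(\cdot,g_m)$.
\end{itemize}
\end{theorem}

For $p=3$ and the spectral norm, part (i) is \cite[Theorem~1]{hstw}. Part (ii) shows that $\hI_L\Theta_L^*$ solves $(\mathcal P)$ up to $O(1/L)$, and that resampling it at any depth $L'\ge L$ solves $(\mathcal P_{L'})$ up to $O(1/L)$. It also gives convergence of the fitted outputs along the whole sequence.

\begin{corollary}[Rate for the fitted outputs]\label{cor:outputs}
In the setting of Theorem~\ref{thm:main}, let $\ell(y,g)=|y-g|^2$ and fix $d_1,\dots,d_M$. For almost every $(g_1,\dots,g_M)\in\R^{nM}$ there is a constant $C$ such that
\[
\max_m|x^L(d_m;\Theta_L^*)-\bx(1;d_m;\bTheta^*)|\le CL^{-1/2}
\]
for all $L\ge2$, all minimizers $\Theta_L^*$ of $\fL_L$ and all $\bTheta^*\in\cM$.
\end{corollary}

To measure the error in the parameters, fix $r\ge\max_m|d_m|$, let $\bar K$ be the function equal to $K^{l,k}$ on $I_l\times I_k$, and put
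\[
\err(\Theta_L,\bTheta)=\max_l|\theta^l-\btheta(t_l)|+\|\bar K-\bK\|_{L^2(Q)}+\sup_{|d|\le r}|x^L(d;\Theta_L)-\bx(1;d;\bTheta)|.
\]

\begin{theorem}[Rate for the minimizers]\label{thm:min}
In the quadratic case, assume $(A_1)$--$(A_3)$ and let $\phi$, $\cA$ and $\ell(\cdot,g_m)$ be of class $C^2$. Then $\fL$ and $\fL_L$ are $C^2$, and the following hold.
\begin{itemize}
\item[(i)] For each $B>0$ there is $C$ with this property: for every $L\ge2$ and every critical point $\Theta_L$ of $\fL_L$ with $\cR_L(\Theta_L)\le B$, some $\bTheta\in\Omega$ satisfies
\[
\err(\Theta_L,\bTheta)+\|\nabla\fL(\bTheta)\|_\Omega+|\fL(\bTheta)-\fL_L(\Theta_L)|\le C/L.
\]
\item[(ii)] If $\phi$, $\cA$ and $\ell(\cdot,g_m)$ are real analytic, there are $\gamma\in(0,1]$ and $C$ such that, for all $L\ge2$ and all minimizers $\Theta_L^*$ of $\fL_L$,
\begin{equation}\label{eq:minrate}
\inf_{\bTheta^*\in\cM}\err(\Theta_L^*,\bTheta^*)\le CL^{-\gamma},\qquad
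\dist(\hI_L\Theta_L^*,\cM)\le CL^{-\gamma/(1+\gamma)}.
\end{equation}
\item[(iii)] If instead $\fL-v\ge c\dist(\cdot,\cM)^2$ in a neighborhood of $\cM$ for some $c>0$, then \eqref{eq:minrate} holds with $\gamma=1$.
\end{itemize}
\end{theorem}

Part (ii) applies, for every training set, to $\tanh$ DenseNets and $\tanh$ dense attention networks with the squared loss or the softmax cross-entropy. Minimizers need not be isolated in (ii) or (iii).

\section{Proof details}\label{sec:proofs}

We first estimate the forward error, and then compare the two regularizers in both directions. Comparing discrete and continuous minima by averaging and interpolation is a classical strategy (see, e.g., \cite{wanglucier}), and our use of Jensen's inequality follows \cite{tvg,hstw}. The additional step is to keep the boundary terms. Constants $C$ may change from line to line but never depend on $L$. We write $\|\cdot\|_q$ for the norm of $L^q(0,1)$.

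\subsection{Forward estimates}

Let $\bar K_l$ be the step function equal to $K^{l,k}$ on $I_k$, $1\le k\le L$. By symmetry of the kernel,
\begin{equation}\label{eq:rows}
\tau\sum_{l=1}^{L-1}\|\bar K_{l+1}-\bar K_l\|_p^p=\tau^p\sum_{l=1}^L\Delta_l.
\end{equation}
The maximal norm of a function or finite sequence is at most its mean norm plus its total variation. Hence H\"older's inequality gives
\begin{equation}\label{eq:embed}
\begin{aligned}
\max_t|\btheta(t)|&\le2(\cR^\theta)^{1/2},&\qquad\max_t\|\bK(t,\cdot)\|_p&\le2(\cR^K)^{1/p},\\
\max_l|\theta^l|&\le2(\cR_L^\theta)^{1/2},&\max_l\|\bar K_l\|_p&\le2(\cR_L^K)^{1/p}.
\end{aligned}
\end{equation}
The same bounds hold for each block of parameters separately. In particular $\Omega$ embeds in
\[
Z=C([0,1];\mathbb X)\times C\big([0,1];L^2((0,1);\mathbb Y)\big).
\]
This embedding is compact, by the theorems of Arzel\`a--Ascoli and Rellich and the inequality $\|\bK(t,\cdot)\|_2^2\le\|\bK\|_{L^2(Q)}^2+2\|\bK\|_{L^2(Q)}\|\partial_t\bK\|_{L^2(Q)}$.

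We use Gronwall's inequality in the following form. For nonnegative numbers indexed by $0\le l\le L$,
\begin{equation}\label{eq:gronwall}
e_l\le\alpha_l+C_0\Big(\tau\sum_{k<l}e_k^2\Big)^{1/2}\ \text{ for all }l
\quad\Longrightarrow\quad
e_l\le\alpha_l+C\Big(\tau\sum_{k<l}\alpha_k^2\Big)^{1/2}.
\end{equation}
Indeed, $y_l=\tau\sum_{k<l}e_k^2$ satisfies $y_{l+1}\le(1+2C_0^2\tau)y_l+2\tau\alpha_l^2$. Likewise, a continuous $e\ge0$ with $e(t)\le\alpha+C_0\|e\|_{L^2(0,t)}$ satisfies $e\le C\alpha$.

\begin{lemma}[Well-posedness]\label{lem:wp}
Assume $(A_1)$, $(A_2)$ and $|d|\le r$. For each $\bTheta\in Z$, equation \eqref{eq:cont} has a unique continuous solution. The map $\bTheta\mapsto(\bx,\bz)$ is bounded and Lipschitz in the supremum norm on bounded subsets of $Z$. If $\cR_L(\Theta_L)\le B$, then $|x^l|+|z^l|\le C$. All bounds are uniform in $d$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:cont} is equivalent to $\bz=\Phi(\bTheta,\bz)$, where
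\[
\Phi(\bTheta,\bz)(t)=\int_0^t\bK(t,s)\,h\big(\btheta(t),f(\btheta(s),\bz(s))\big)\,ds
\]
is continuous in $t$ when $\bz$ is continuous. For bounded $\theta$, the maps $f$ and $h$ grow at most linearly in their second argument. So every solution satisfies $|\bz(t)|\le C+C\|\bz\|_{L^2(0,t)}$, and therefore $|\bz|\le C_1$.

Inside $\Phi$, replace $\bz(s)$ by its projection onto the ball of radius $C_1$. The modified map $\tilde\Phi$ satisfies $|\tilde\Phi(\bz_1)(t)-\tilde\Phi(\bz_2)(t)|\le C\|\bz_1-\bz_2\|_{L^2(0,t)}$. It is thus a contraction in the norm $\max_te^{-\lambda t}|\bz(t)|$ for large $\lambda$. Its fixed point obeys the same a priori bound, so it is the unique solution of \eqref{eq:cont}. The difference $e=|\bz_1-\bz_2|$ of the solutions for two parameters satisfies $e(t)\le C\|\bTheta_1-\bTheta_2\|_Z+C\|e\|_{L^2(0,t)}$, which gives the Lipschitz dependence. Finally, \eqref{eq:embed} yields $|z^l|\le C+C(\tau\sum_{k<l}|z^k|^2)^{1/2}$, and \eqref{eq:gronwall} applies.
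\end{proof}

The forward error is governed by the following norm on $\Omega_L$, which contains no differences:
\[
\wnorm{\Theta_L}=\max_l|\theta^l|+\Big(\tau\sum_{l=1}^L\rho_l^2\Big)^{1/2}+\rho_L,\qquad
\rho_l=\rho_l(\Theta_L)=\Big(\tau\sum_{k=1}^l|K^{l,k}|^2\Big)^{1/2}.
\]
We state the estimate for general $f$ and $h$, because we shall also apply it to the linearized network.

\begin{proposition}[Forward error]\label{prop:forward}
Let $f,h$ be any locally Lipschitz maps between finite-dimensional spaces for which \eqref{eq:disc} and \eqref{eq:cont} make sense. Consider solutions of these equations such that $\|\btheta\|_{H^1}$, $\|\bK\|_{H^1(Q)}$ and all of $|\bx(t)|$, $|\bz(t)|$, $|\theta^l|$, $|x^l|$, $|z^l|$ are at most $B$. Then
\begin{equation}\label{eq:forward}
|x^L-\bx(1)|+|z^L-\bz(1)|\le C\big(\tau+\wnorm{\Theta_L-P_L\bTheta}\big),
\end{equation}
where $C$ depends only on $B$ and on local bounds and Lipschitz constants of $f,h$. In particular, by Lemma~\ref{lem:wp}, \eqref{eq:forward} holds for the DNL network when $\cR(\bTheta)$, $\cR_L(\Theta_L)$ and $|d|$ are bounded.
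\end{proposition}

\begin{proof}
For $t'<t$ we have
\begin{align*}
\bz(t)-\bz(t')={}&\int_0^{t'}[\bK(t,s)-\bK(t',s)]h(\btheta(t),\bx(s))\,ds+\int_{t'}^t\bK(t,s)h(\btheta(t),\bx(s))\,ds\\
&+\int_0^{t'}\bK(t',s)[h(\btheta(t),\bx(s))-h(\btheta(t'),\bx(s))]\,ds.
\end{align*}
For every $t$ and almost every $s$, $|\bK(t,s)|\le\omega_0(s):=\int_0^1(|\bK|+|\partial_t\bK|)(u,s)\,du$. Hence $|\bx(t)-\bx(t')|\le C\int_{t'}^t\omega$, where $\omega(u)=\|\partial_t\bK(u,\cdot)\|_2+\omega_0(u)+|\btheta'(u)|$ satisfies $\|\omega\|_2\le C$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:osc}
\sum_{k=1}^L\int_{I_k}|\bx(s)-\bx(t_{k-1})|^2\,ds\le C\tau^2.
\end{equation}
Let $\tilde K^{l,k}$ be the kernel of $P_L\bTheta$. Its definition gives the identity
\begin{align*}
z^l-\bz(t_l)={}&\tau\sum_{k=1}^l(K^{l,k}-\tilde K^{l,k})h(\theta^l,x^{k-1})\\
&+\sum_{k=1}^l\int_{I_k}\bK(t_l,s)\big[h(\theta^l,x^{k-1})-h(\btheta(t_l),\bx(s))\big]\,ds.
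\end{align*}
Put $e_l=|x^l-\bx(t_l)|+|z^l-\bz(t_l)|$. Using $\|\bK(t_l,\cdot)\|_2\le C$ and \eqref{eq:osc}, we obtain
\[
e_l\le C\Big(\tau+\max_j|\theta^j-\btheta(t_j)|+\rho_l(\Theta_L-P_L\bTheta)\Big)+C\Big(\tau\sum_{k<l}e_k^2\Big)^{1/2},
\]
with $\rho_0=0$. Now \eqref{eq:gronwall} at $l=L$ gives \eqref{eq:forward}.
\end{proof}

\subsection{Comparison of the regularizers}

The next two lemmas do not claim that $\wnorm{\Theta_L-P_L\bTheta}$ is $O(\tau)$. They show that any multiple of it can be added to the regularizer at a total cost of $O(\tau)$.

\begin{lemma}[Sampling inequality]\label{lem:sample}
For all $\bTheta\in\Omega$ and $\Lambda\ge0$,
\[
\cR_L(S_L\bTheta)+\Lambda\wnorm{S_L\bTheta-P_L\bTheta}\le(1+\tau)\cR(\bTheta)+2\tau\Lambda^{p'}.
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $\tau^{-1}\sum_l|\btheta(t_l)-\btheta(t_{l-1})|^2\le\int|\btheta'|^2$. Also $\tau\sum_{l\ge1}|\btheta(t_l)|^2\le\int|\btheta|^2+2\tau\int|\btheta||\btheta'|$. Thus
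\begin{equation}\label{eq:s1}
\cR_L^\theta(S_L\bTheta)\le(1+\tau)\cR^\theta(\bTheta).
\end{equation}
Let $K^{l,k}$ and $\tilde K^{l,k}$ be the kernels of $S_L\bTheta$ and $P_L\bTheta$, and put
\[
H_l(t)=(1-|t-t_l|/\tau)_+,\qquad G_l=\int_0^1\!\!\int_{I_l}H_l(t)|\partial_t\bK(t,s)|^p\,dt\,ds.
\]
Integration by parts in $t$ gives, for $l<L$ and for $k\le l$ respectively,
\[
K^{l+1,k}-K^{l,k}=\frac1\tau\int_{I_k}\!\int_0^1H_l\,\partial_t\bK\,dt\,ds,\qquad
\tilde K^{l,k}-K^{l,k}=\frac1\tau\int_{I_k}\!\int_{I_l}H_l\,\partial_t\bK\,dt\,ds.
\]
For $1\le l<L$, the function $\tau^{-2}H_l(t)$ is a probability density on $(0,1)\times I_k$. So the first identity implies
\[
\tau^{2-p}|K^{l+1,k}-K^{l,k}|^p\le\int_{I_k}\!\int_0^1H_l|\partial_t\bK|^p\,dt\,ds.
\]
We sum over $l$ and $k$ and use $\sum_{l=1}^{L-1}H_l\le1-H_L$. Together with symmetry and $\tau^2\sum|K^{l,k}|^p\le\int_Q|\bK|^p$, this yields
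\begin{equation}\label{eq:s2}
\cR_L^K(S_L\bTheta)\le\cR^K(\bTheta)-2G_L.
\end{equation}
Since $p\ge2$, the second identity and H\"older's inequality show that $\rho_l=\rho_l(S_L\bTheta-P_L\bTheta)$ satisfies
\[
\rho_l^p\le\int_0^1\Big(\int_{I_l}H_l|\partial_t\bK|\,dt\Big)^pds\le\tau^{p-1}G_l.
\]
Consequently
\begin{equation}\label{eq:s3}
\rho_L\le\tau^{1/p'}G_L^{1/p},\qquad
\Big(\tau\sum_l\rho_l^2\Big)^{1/2}\le\Big(\tau\sum_l\rho_l^p\Big)^{1/p}\le\tau\,\cR^K(\bTheta)^{1/p}.
\end{equation}
The $\theta$-components of $S_L\bTheta$ and $P_L\bTheta$ agree. By Young's inequality,
\[
\Lambda\wnorm{S_L\bTheta-P_L\bTheta}\le G_L+\tau\Lambda^{p'}+\tau\big(\cR^K(\bTheta)+\Lambda^{p'}\big).
\]
Adding \eqref{eq:s1} and \eqref{eq:s2} proves the lemma.
\end{proof}

\begin{lemma}[Extension inequality]\label{lem:extend}
Let $\Theta_L\in\Omega_L$ and $\Lambda\ge0$. Let either $\bTheta=E_L\Theta_L$ and $\iota=-1$, or $\bTheta=\hI_L\Theta_L$ and $\iota=1$. Then, with $C$ depending only on $p$,
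\[
\cR(\bTheta)+\Lambda\wnorm{\Theta_L-P_L\bTheta}\le\cR_L(\Theta_L)+\iota\Delta_1+\frac\tau2\big(|\theta^0|^2-|\theta^L|^2\big)+C\tau\big(\cR_L^K(\Theta_L)+\Lambda^{p'}\big).
\]
\end{lemma}

\begin{proof}
We omit the argument $\Theta_L$ of the discrete regularizers. Convexity of $|\cdot|^2$ gives
\begin{equation}\label{eq:e1}
\cR^\theta(\bTheta)\le\cR_L^\theta+\tfrac\tau2\big(|\theta^0|^2-|\theta^L|^2\big).
\end{equation}
Let $\sigma\in\{\tau,1/(L-1)\}$ be the spacing of the nodes, so that $\tau^2\le\sigma^2\le(1+6\tau)\tau^2$. The weights $w_k=\int_0^1N_k$ are
\[
w_1=(1+\iota/2)\sigma,\qquad w_k=\sigma\quad(1<k<L),\qquad w_L=\sigma/2,
\]
and all are at most $2\tau$. The $N_k$ form a partition of unity, so convexity gives
\begin{align*}
\int_Q|\bK|^p&\le\sum_{l,k}w_lw_k|K^{l,k}|^p\le(1+6\tau)\tau^2\sum_{l,k}|K^{l,k}|^p+8\tau\|\bar K_1\|_p^p,\\
2\int_Q|\partial_s\bK|^p&\le2\Big(\frac\tau\sigma\Big)^{p-2}\sum_l\frac{w_l}\sigma\Delta_l\le2\sum_l\Delta_l+\iota\Delta_1-\Delta_L.
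\end{align*}
By symmetry and \eqref{eq:embed},
\begin{equation}\label{eq:e2}
\cR^K(\bTheta)\le(1+C\tau)\cR_L^K+\iota\Delta_1-\Delta_L.
\end{equation}

Both families of nodes satisfy $s_k\in[t_{k-1},t_k]$. Hence only $N_{k-1}$, $N_k$ and $N_{k+1}$ can be nonzero on $I_k$, and $\hat K_l=\sum_kK^{l,k}N_k$ satisfies
\begin{equation}\label{eq:e3}
\|\hat K_l-\bar K_l\|_p^p\le2\tau^{p-1}\Delta_l.
\end{equation}
Let $\rho_l=\rho_l(\Theta_L-P_L\bTheta)$. By Jensen's inequality, $\rho_l\le\|\bK(t_l,\cdot)-\bar K_l\|_p$. Since $\bK(1,\cdot)=\hat K_L$, we get $\rho_L\le2\tau^{1/p'}\Delta_L^{1/p}$. For $l<L$ we have $t_l\in[s_l,s_{l+1}]$, so $\bK(t_l,\cdot)$ is a convex combination of $\hat K_l$ and $\hat K_{l+1}$. Therefore
\[
\rho_l\le\|\hat K_l-\bar K_l\|_p+\|\hat K_{l+1}-\bar K_{l+1}\|_p+\|\bar K_{l+1}-\bar K_l\|_p.
\]
By \eqref{eq:rows} and \eqref{eq:e3}, $(\tau\sum_l\rho_l^2)^{1/2}\le(\tau\sum_l\rho_l^p)^{1/p}\le3\tau(\cR_L^K)^{1/p}$. Young's inequality now gives
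\[
\Lambda\wnorm{\Theta_L-P_L\bTheta}\le\Delta_L+4\tau\Lambda^{p'}+3\tau\big(\cR_L^K+\Lambda^{p'}\big).
\]
On adding \eqref{eq:e1} and \eqref{eq:e2}, the term $\Delta_L$ cancels.
\end{proof}

\subsection{Convergence of the optimal values}

\begin{proposition}[Existence and compactness]\label{prop:exist}
Under $(A_1)$--$(A_3)$, both problems have minimizers. Every minimizing sequence of $\fL$ has a subsequence converging weakly to a point of $\cM$. The convergence is uniform if $p>2$, and strong in $\Omega$ if the matrix norm is strictly convex.
\end{proposition}

\begin{proof}
The function $\fL_L$ is continuous and coercive on a finite-dimensional space. A minimizing sequence of $\fL$ is bounded in the reflexive space $\Omega$, so a subsequence converges weakly, and hence strongly in $Z$. Along it $F$ converges by Lemma~\ref{lem:wp}, while $\cR^\theta$ and $\cR^K$ are weakly lower semicontinuous. Thus the limit lies in $\cM$, and $\cR^\theta$ and $\cR^K$ each converge to their values at the limit.

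For $p>2$, the embedding $W^{1,p}(Q)\subset C(\bar Q)$ is compact. If the matrix norm is strictly convex, the finite-dimensional spaces $\mathbb X$ and $\mathbb Y$ are uniformly convex. For $1<q<\infty$, an $L^q$ space with values in a uniformly convex space is uniformly convex \cite{day}. So the norms $(\cR^\theta)^{1/2}$ and $(\cR^K)^{1/p}$ on the two factors of $\Omega$ are uniformly convex, and weak convergence with convergence of these norms is strong.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $B\ge\max_m\ell(0,g_m)$. Comparison with the zero parameter shows that every minimizer of either problem has regularizer at most $B$.

Let $\cR(\bTheta)\le B$ and $\cR_L(\Theta_L)\le B$. By Lemmas~\ref{lem:sample} and~\ref{lem:extend} with $\Lambda=0$, and by \eqref{eq:embed}, the regularizers of $S_L\bTheta$, $E_L\Theta_L$ and $\hI_L\Theta_L$ are at most $CB$. All the corresponding outputs therefore lie in a fixed closed ball $D$. Put
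\[
\varepsilon(\Lambda)=\max_m\max_{y,y'\in D}\big(|\ell(y,g_m)-\ell(y',g_m)|-\Lambda|y-y'|\big).
\]
By uniform continuity, $\varepsilon(\Lambda)\to0$ as $\Lambda\to\infty$. For a locally Lipschitz loss, $\varepsilon(\Lambda)=0$ for large $\Lambda$. Proposition~\ref{prop:forward} gives, for any two parameters $\Psi_L$ and $\bPsi$ with regularizers at most $CB$,
\[
|F_L(\Psi_L)-F(\bPsi)|\le\varepsilon(\Lambda)+C_1\Lambda\big(\tau+\wnorm{\Psi_L-P_L\bPsi}\big).
\]
We add this to Lemmas~\ref{lem:sample} and~\ref{lem:extend}, used with $C_1\Lambda$ in place of $\Lambda$. With $\eta_L=\inf_{\Lambda\ge1}(\varepsilon(\Lambda)+C\tau\Lambda^{p'})$, the result is
\begin{align}
\fL_L(S_L\bTheta)&\le\fL(\bTheta)+\eta_L,\label{eq:m1}\\
\fL(E_L\Theta_L)&\le\fL_L(\Theta_L)-\Delta_1+\eta_L,\label{eq:m2}\\
\fL(\hI_L\Theta_L)&\le\fL_L(\Theta_L)+\Delta_1+\eta_L.\label{eq:m3}
\end{align}
Applied to minimizers, \eqref{eq:m1} and \eqref{eq:m2} give $|v_L-v|\le\eta_L$. Adding \eqref{eq:m2} to \eqref{eq:m3} and using $\fL(E_L\Theta_L)\ge v$, we find
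\[
\fL(\hI_L\Theta_L)-v\le2\big(\fL_L(\Theta_L)-v_L\big)+4\eta_L.
\]
In all cases $\eta_L\to0$. So $\{\hI_L\Theta_L^*\}_L$ is a minimizing sequence, and (i) follows from Proposition~\ref{prop:exist}. For a locally Lipschitz loss $\eta_L\le C\tau$, which proves \eqref{eq:rate}--\eqref{eq:up}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:outputs}]
Let $g\in\R^{nM}$ be the vector of labels and $Y(\bTheta)\in\R^{nM}$ the vector of outputs. The function
\[
u(g)=|g|^2-Mv(g)=\sup_{\bTheta\in\Omega}\big\{2Y(\bTheta)\cdot g-|Y(\bTheta)|^2-M\cR(\bTheta)\big\}
\]
is finite and convex, and $2Y(\bTheta^*)\in\partial u(g)$ for each $\bTheta^*\in\cM$. The same holds for the discrete analogues $u_L$ and $Y_L$. By \eqref{eq:rate}, $|u_L-u|\le C\tau$ on bounded sets.

By Alexandrov's theorem \cite[Section~6.4]{evans}, a finite convex function has a second-order Taylor expansion at almost every point. At such a point $g$, we have $2Y(\bTheta^*)=\nabla u(g)$ for all $\bTheta^*\in\cM$, and $u(g+e)\le u(g)+\nabla u(g)\cdot e+C|e|^2$ for $|e|\le1$. Hence
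\[
2Y_L(\Theta_L^*)\cdot e\le u_L(g+e)-u_L(g)\le2Y(\bTheta^*)\cdot e+C|e|^2+C\tau.
\]
Take $e$ of length $\sqrt\tau$ in the direction of $Y_L(\Theta_L^*)-Y(\bTheta^*)$.
\end{proof}

\subsection{Convergence of the minimizers}

In this subsection the hypotheses of Theorem~\ref{thm:min} are in force. Let $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_L$ be the inner products with quadratic forms $\cR$ and $\cR_L$, and let $\wnorm{\cdot}_*$ be the norm dual to $\wnorm{\cdot}$. By \eqref{eq:embed},
\begin{equation}\label{eq:weak}
\wnorm{\Theta_L}\le6\,\cR_L(\Theta_L)^{1/2},\qquad
\wnorm{P_L\bTheta}\le6\|\bTheta\|_\Omega,\qquad
\max_l\rho_l(P_L\bTheta)\le2\|\bTheta\|_\Omega.
\end{equation}
Under quadratic growth, \eqref{eq:up} alone gives the rate $L^{-1/2}$. To reach $1/L$ we compare the derivatives of the two objectives.

\begin{lemma}[Consistency of derivatives]\label{lem:deriv}
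The function $F$ is $C^2$ on $Z$, and it is real analytic if $\phi$, $\cA$ and $\ell(\cdot,g_m)$ are. If $\cR(\bTheta)\le B$ and $\cR_L(\Theta_L)\le B$, then $\wnorm{F_L'(\Theta_L)}_*\le C$, and for all $\bPsi\in\Omega$,
\begin{equation}\label{eq:deriv}
\big|F_L'(\Theta_L)[P_L\bPsi]-F'(\bTheta)[\bPsi]\big|\le C\big(\tau+\wnorm{\Theta_L-P_L\bTheta}\big)\|\bPsi\|_\Omega.
\end{equation}
\end{lemma}

\begin{proof}
Superposition with a $C^2$ function is a $C^2$ map between spaces of continuous functions on a compact set, by Taylor's formula. The same holds for analytic functions, whose Cauchy estimates are uniform on compact sets. The map $\Phi$ of Lemma~\ref{lem:wp} is composed of a bounded linear map, such a superposition on $C(\bar Q)$, and the bounded bilinear map $(\bK,G)\mapsto\int_0^t\bK(t,s)G(t,s)\,ds$. Moreover, $\partial_{\bz}\Phi$ is a contraction in the weighted norm used there, so $\mathrm{Id}-\partial_{\bz}\Phi$ is invertible. The implicit function theorem, in its $C^2$ or analytic form \cite[Section~2.1.1]{feehan}, proves the first assertion.

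Differentiating \eqref{eq:disc} in a direction $\Psi_L=(\psi^l,J^{l,k})$ gives
\begin{align*}
\xi^l&=Df(\theta^l,z^l)(\psi^l,\zeta^l),\\
\zeta^l&=\tau\sum_{k=1}^l\big[J^{l,k}h(\theta^l,x^{k-1})+K^{l,k}Dh(\theta^l,x^{k-1})(\psi^l,\xi^{k-1})\big].
\end{align*}
By Lemma~\ref{lem:wp}, \eqref{eq:embed} and \eqref{eq:gronwall},
\begin{equation}\label{eq:tangent}
|\xi^l|+|\zeta^l|\le C\big(\wnorm{\Psi_L}+\rho_l(\Psi_L)\big).
\end{equation}
The case $l=L$ shows that $\wnorm{F_L'(\Theta_L)}_*\le C$.

Now let $\bPsi=(\bm\psi,\mathbf J)$ have norm $1$, and take $\Psi_L=P_L\bPsi$. The pairs $(x^l,\xi^l)$ and $(z^l,\zeta^l)$ solve a system of the form \eqref{eq:disc} with layer parameter $(\theta,\psi)$, in which $f$, $h$ and the kernel are replaced by
\[
\begin{pmatrix}f(\theta,z)\\ Df(\theta,z)(\psi,\zeta)\end{pmatrix},\qquad
\begin{pmatrix}h(\theta,x)\\ Dh(\theta,x)(\psi,\xi)\end{pmatrix},\qquad
\begin{pmatrix}K&0\\ J&K\end{pmatrix}.
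\]
The two new maps are locally Lipschitz. The continuous states, together with their derivatives $(\bm\xi,\bm\zeta)$ in the direction $\bPsi$, solve the corresponding system \eqref{eq:cont}. All states are bounded: the discrete ones by \eqref{eq:weak} and \eqref{eq:tangent}, and the continuous ones by the bounds and the Lipschitz estimate of Lemma~\ref{lem:wp}. Since $\Psi_L-P_L\bPsi=0$, Proposition~\ref{prop:forward} yields
\[
|x^L-\bx(1)|+|\xi^L-\bm\xi(1)|\le C\big(\tau+\wnorm{\Theta_L-P_L\bTheta}\big).
\]
The two derivatives in \eqref{eq:deriv} are the sample averages of $\nabla\ell(x^L,g_m)\cdot\xi^L$ and $\nabla\ell(\bx(1),g_m)\cdot\bm\xi(1)$, so \eqref{eq:deriv} follows.
\end{proof}

The next construction is in the spirit of the elliptic reconstruction of Makridakis and Nochetto \cite{makridakis}. Its error bound follows from Lemmas~\ref{lem:sample} and~\ref{lem:extend} by duality, with no use of elliptic regularity.

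\begin{lemma}[Reconstruction]\label{lem:lift}
For a linear functional $\mu$ on $\Omega_L$, define $\Gamma_L\mu\in\Omega_L$ and $\Gamma\mu\in\Omega$ by
\[
\langle\Gamma_L\mu,\Psi_L\rangle_L=\mu(\Psi_L),\qquad\langle\Gamma\mu,\bPsi\rangle=\mu(P_L\bPsi)
\]
for all $\Psi_L\in\Omega_L$ and $\bPsi\in\Omega$. Then $\|\Gamma\mu\|_\Omega\le6\wnorm{\mu}_*$ and $\wnorm{\Gamma_L\mu-P_L\Gamma\mu}\le C\tau\wnorm{\mu}_*$.
\end{lemma}

\begin{proof}
Let $\wnorm{\mu}_*\le1$. By \eqref{eq:weak}, $\cR(\Gamma\mu)$ and $\cR_L(\Gamma_L\mu)$ are at most $36$. Moreover,
\[
\cR_L(\Gamma_L\mu)=\max_{\Psi_L}\{2\mu(\Psi_L)-\cR_L(\Psi_L)\},\qquad
\cR(\Gamma\mu)=\max_{\bPsi}\{2\mu(P_L\bPsi)-\cR(\bPsi)\},
\]
and the maxima are attained at $\Gamma_L\mu$ and $\Gamma\mu$. Test the first maximum with $S_L\Gamma\mu$ and use Lemma~\ref{lem:sample} with $\Lambda=2$. This gives
\[
\cR_L(\Gamma_L\mu)\ge2\mu(P_L\Gamma\mu)-2\wnorm{S_L\Gamma\mu-P_L\Gamma\mu}-\cR_L(S_L\Gamma\mu)\ge\cR(\Gamma\mu)-C\tau.
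\]
Testing the second with $E_L\Gamma_L\mu$ and using Lemma~\ref{lem:extend} gives $\cR(\Gamma\mu)\ge\cR_L(\Gamma_L\mu)-C\tau$ in the same way. Thus the symmetric bilinear form
\[
\mathcal B(\mu,\nu)=\langle\Gamma_L\mu,\Gamma_L\nu\rangle_L-\langle\Gamma\mu,\Gamma\nu\rangle=\nu(\Gamma_L\mu-P_L\Gamma\mu)
\]
satisfies $|\mathcal B(\mu,\mu)|\le C\tau\wnorm{\mu}_*^2$ for all $\mu$. By polarization, $|\mathcal B(\mu,\nu)|\le2C\tau$ for $\mu,\nu$ in the dual unit ball. Take the supremum over $\nu$.
\end{proof}

The last ingredient is a local error bound. Both arguments for it are known: the first is \L ojasiewicz's length estimate for gradient flows, and for the second in finite dimensions see \cite{rebjock}.

\begin{lemma}[Error bound]\label{lem:eb}
Under the hypothesis of Theorem~\ref{thm:min}(ii) there are $\delta>0$, $\gamma\in(0,1]$ and $C$ such that $\dist(\bTheta,\cM)\le\delta$ implies
\[
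\dist(\bTheta,\cM)\le C\|\nabla\fL(\bTheta)\|_\Omega^{\gamma},\qquad
\dist(\bTheta,\cM)\le C(\fL(\bTheta)-v)^{\gamma/(1+\gamma)}.
\]
Under the hypothesis of Theorem~\ref{thm:min}(iii), this holds with $\gamma=1$.
\end{lemma}

\begin{proof}
The set $\cM$ is compact in $\Omega$ by Proposition~\ref{prop:exist}.

Consider the analytic case, and let $\bTheta^*\in\cM$. The form $F''(\bTheta^*)$ is bounded on $Z\times Z$, and $\Omega\subset Z$ is compact. So the Hessian of $\fL$ at $\bTheta^*$ is $2\,\mathrm{Id}$ plus a compact operator, and it is Fredholm of index zero. Theorem~\ref{thm:ls} in the Appendix gives $\beta\in[1/2,1)$ such that $(\fL-v)^\beta\le C\|\nabla\fL\|_\Omega$ in an open ball of some radius $\varrho$ about $\bTheta^*$.

Let $u$ solve $u'=-\nabla\fL(u)$ with $u(0)=\bTheta\notin\cM$ in this ball. By uniqueness, $u$ does not meet $\cM$ in finite time. While $u$ stays in the ball,
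\[
-\frac d{dt}(\fL(u)-v)^{1-\beta}=(1-\beta)(\fL(u)-v)^{-\beta}\|u'\|_\Omega^2\ge\frac{1-\beta}{C}\|u'\|_\Omega.
\]
The length of the curve is therefore at most $C(\fL(\bTheta)-v)^{1-\beta}$. For $\bTheta$ near $\bTheta^*$, both this bound and $\|\bTheta-\bTheta^*\|_\Omega$ are below $\varrho/2$. Then $u$ exists for all time and converges to a critical point in the ball, which lies in $\cM$ by the gradient inequality. Hence
\[
\dist(\bTheta,\cM)\le C(\fL(\bTheta)-v)^{1-\beta}\le C\|\nabla\fL(\bTheta)\|_\Omega^{(1-\beta)/\beta}.
\]
Cover $\cM$ by finitely many such neighborhoods, chosen so that $\fL-v$ and $\|\nabla\fL\|_\Omega$ are at most $1$ on them. Take the largest $\beta$ and put $\gamma=(1-\beta)/\beta$.

Under quadratic growth, the second inequality is the hypothesis. Let $\bTheta^*\in\cM$ be nearest to $\bTheta$, and put $\bPsi=\bTheta-\bTheta^*$. Expanding $\fL$ and $\fL'$ at the critical point $\bTheta^*$ gives
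\[
\fL'(\bTheta)[\bPsi]=2(\fL(\bTheta)-v)+o(\|\bPsi\|_\Omega^2).
\]
The remainder is uniform because $\cM$ is compact and $\fL''$ is continuous. So $\|\nabla\fL(\bTheta)\|_\Omega\ge c\|\bPsi\|_\Omega$ if $\delta$ is small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
We first note that, when both regularizers are bounded,
\begin{equation}\label{eq:err}
\err(\Theta_L,\bTheta)\le C\big(\tau+\wnorm{\Theta_L-P_L\bTheta}\big).
\end{equation}
For the outputs this is \eqref{eq:forward}. For the kernels, by symmetry it suffices to consider the cells $I_l\times I_k$ with $k\le l$. There we insert the kernels of $P_L\bTheta$ and $S_L\bTheta$ between $\bar K$ and $\bK$, and use \eqref{eq:s3} and Poincar\'e's inequality on each cell.

(i) Let $\mu=-\frac12F_L'(\Theta_L)$, so that $\wnorm{\mu}_*\le C$ by Lemma~\ref{lem:deriv}. Criticality means that $\Theta_L=\Gamma_L\mu$. Put $\bTheta=\Gamma\mu$. By Lemma~\ref{lem:lift},
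\begin{equation}\label{eq:close}
\|\bTheta\|_\Omega\le C,\qquad\wnorm{\Theta_L-P_L\bTheta}\le C\tau.
\end{equation}
Thus $\err(\Theta_L,\bTheta)\le C\tau$ and $|F(\bTheta)-F_L(\Theta_L)|\le C\tau$. Also $\cR_L(\Theta_L)-\cR(\bTheta)=\mu(\Theta_L-P_L\bTheta)=O(\tau)$. Finally,
\[
\fL'(\bTheta)[\bPsi]=F'(\bTheta)[\bPsi]+2\mu(P_L\bPsi)=F'(\bTheta)[\bPsi]-F_L'(\Theta_L)[P_L\bPsi],
\]
so \eqref{eq:deriv} gives $\|\nabla\fL(\bTheta)\|_\Omega\le C\tau$.

(ii), (iii) Apply (i) to $\Theta_L^*$. By Theorem~\ref{thm:main}(ii), both $\fL(\bTheta)$ and $\fL(\hI_L\Theta_L^*)$ are at most $v+C\tau$. By Proposition~\ref{prop:exist}, there is $L_0$ such that for $L\ge L_0$ every point with this property lies within $\delta$ of $\cM$. Lemma~\ref{lem:eb} then gives the second bound in \eqref{eq:minrate}. It also gives $\bTheta^*\in\cM$ with $\|\bTheta-\bTheta^*\|_\Omega\le C\tau^\gamma$. By \eqref{eq:weak} and \eqref{eq:close}, $\wnorm{\Theta_L^*-P_L\bTheta^*}\le C\tau^\gamma$, and \eqref{eq:err} gives the first bound. For $L<L_0$ the left-hand sides are bounded, so it suffices to enlarge $C$.
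\end{proof}

\section{Examples}\label{sec:examples}

We now test the rates on problems that can be analyzed by hand. When the labels are small, the bias $b$ dominates the optimal network. Write $\cR_L=\cR_L^b+\cR_L^\circ$, where $\cR_L^b$ collects the terms in $b$. If $\cR_L\le1$, then \eqref{eq:embed} and Lemma~\ref{lem:wp} give
\begin{equation}\label{eq:small}
x^L=b^L+V^L\phi(u),\qquad\|V^L\|\le2(\cR_L^\circ)^{1/2},\qquad|u|\le C(\cR_L^\circ)^{1/p},
\end{equation}
where $u=U^L\cA(T^L;d)+a^L+z^L$. The same holds in continuous time with $\cR=\cR^b+\cR^\circ$.

Let $\kappa_L$ be the minimum of $\cR_L^b$ over scalar sequences with last entry $1$, attained at $(q^l)_{l=0}^L$. Its continuous counterpart is $\kappa=\tanh1$, attained at $\cosh t/\cosh1$. The optimality conditions are $q^1=q^0$ and $q^{l+1}-2q^l+q^{l-1}=\tau^2q^l$ for $1\le l<L$. They force $q^0>0$ and $q^{l+1}-q^l\ge l\tau^2q^0$. Summing gives $1\ge q^0(1+(1-\tau)/2)\ge\frac54q^0$. By \eqref{eq:e1}, and by comparison with a constant sequence,
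\begin{equation}\label{eq:kappa}
0<q^0\le\tfrac45,\qquad\kappa+\tau/6\le\kappa_L\le1.
\end{equation}

The first example shows that \eqref{eq:rate} is sharp for every architecture. It includes ReLU DenseNets with the regularizer of \cite{hstw}.

\begin{proposition}[Lower bound for the values]\label{prop:sharp}
Let $p\ge2$ and the matrix norm be arbitrary, assume $(A_1)$ and $(A_2)$, and let $\ell(y,g)=|y-g|^2$. Fix any data with $\bar g=\frac1M\sum_mg_m\ne0$. There are $c,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$, the training set $\{(d_m,\epsilon g_m)\}_m$ satisfies
\[
v_L-v\ge c\,\epsilon^2/L\qquad\text{for all }L\ge2.
\]
\end{proposition}

\begin{proof}
Constants in this proof are independent of $\epsilon$. Let $\Theta_L$ be a minimizer, so that $\cR_L(\Theta_L)\le C\epsilon^2\le1$. The quadratic function
\[
\mathcal J(b)=\frac1M\sum_m|b^L-\epsilon g_m|^2+\cR_L^b(b)
\]
is minimal at $b_*^l=\epsilon q^l\bar g/(1+\kappa_L)$, and $\mathcal J(b)\ge\mathcal J(b_*)+\cR_L^b(b-b_*)$. By \eqref{eq:small}, $|x^L-b^L|\le C\epsilon^{1+2/p}$. Comparing $\Theta_L$ with the parameter whose only nonzero block is $b_*$, we get
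\[
\mathcal J(b_*)\ge\fL_L(\Theta_L)\ge\mathcal J(b)+\cR_L^\circ-C\epsilon^{2+2/p}.
\]
Hence $\cR_L^b(b-b_*)+\cR_L^\circ\le C\epsilon^{2+2/p}$. With \eqref{eq:embed} and \eqref{eq:kappa}, this implies
\[
\|V^L\|\le C\epsilon^{1+1/p},\qquad\cR_L^K\le C\epsilon^{2+2/p},\qquad
|\theta^L|^2-|\theta^0|^2\ge\tfrac9{100}\epsilon^2|\bar g|^2-C\epsilon^{2+1/p}.
\]
Let $\bTheta=E_L\Theta_L$. Since $\btheta(1)=\theta^L$, we have $|x^L-\bx(1)|\le C\|V^L\|\,|z^L-\bz(1)|$. All outputs and labels are $O(\epsilon)$, so \eqref{eq:forward} gives
\[
F(\bTheta)\le F_L(\Theta_L)+\Lambda\big(\tau+\wnorm{\Theta_L-P_L\bTheta}\big),\qquad\Lambda=C\epsilon^{2+1/p}.
\]
Lemma~\ref{lem:extend} with this $\Lambda$ yields
\[
v\le\fL(\bTheta)\le v_L-\tau\big(\tfrac9{200}\epsilon^2|\bar g|^2-C\epsilon^{2+1/p}\big),
\]
which proves the claim for small $\epsilon$.
\end{proof}

The second example concerns minimizers. Its condition on $\phi$ follows from $(A_1)$ when $p=2$. For $p=3$ it holds for the increasing analytic function $\phi(u)=u^3/(1+u^2)$.

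\begin{proposition}[Lower bounds for the minimizers]\label{prop:slow}
Let $n=M=1$, assume $(A_1)$ and $(A_2)$, and suppose $|\phi(u)|\le C|u|^{p/2}$. Let $\delta_L>0$ tend to $0$. There is a nonnegative $C^\infty$ loss for which $(\mathcal P)$ has a unique minimizer, with bias $\mathbf b^*$, and all minimizers of $(\mathcal P_L)$ satisfy
\[
|b^L-\mathbf b^*(1)|\ge c\,\delta_L\qquad\text{for some }c>0\text{ and all large }L.
\]
If $\delta_L=L^{-1/(2j-1)}$ with an integer $j\ge1$, the loss can be a polynomial. For $j=1$ in the quadratic case, the growth condition of Theorem~\ref{thm:min}(iii) also holds.
\end{proposition}

\begin{proof}
Let $\chi\ge0$ be smooth and vanish only at $1$, and suppose that $\ell_1(y)=\chi(y)-\kappa y^2+A$ is nonnegative for some constant $A$. Take the loss $\ell(y)=\epsilon^2\ell_1(y/\epsilon)$. Consider parameters with regularizer at most $\epsilon^2(\ell_1(0)+1)$, which include all minimizers. By \eqref{eq:embed} and \eqref{eq:small}, they satisfy $|b^L|\le C\epsilon$ and $|x^L-b^L|\le C\cR_L^\circ$. We fix $\epsilon$ so small that, for every $L$,
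\begin{equation}\label{eq:decouple}
|\ell(x^L)-\ell(b^L)|\le C\epsilon\,\cR_L^\circ\le\tfrac12\cR_L^\circ,
\end{equation}
and that the same holds in continuous time.

Setting all blocks except $b$ to zero then strictly lowers the objective, unless they vanish already. So $(\mathcal P)$ has a unique minimizer, whose only nonzero block is $\mathbf b^*(t)=\epsilon\cosh t/\cosh1$. Every minimizer of $(\mathcal P_L)$ has $b^L=\epsilon y_L$, where $y_L$ minimizes
\[
\chi_L(y)=\chi(y)+(\kappa_L-\kappa)y^2.
\]

For the polynomial case take $\chi(y)=(y-1)^{2j}$, which is admissible since $\kappa<1$. Then $j(1-y_L)^{2j-1}=(\kappa_L-\kappa)y_L$. By \eqref{eq:kappa}, either $y_L\le1/2$ or $(1-y_L)^{2j-1}\ge\tau/(12j)$. For $j=1$ the loss is convex. In the quadratic case, \eqref{eq:decouple} then gives $\fL-v\ge\cR^b(\mathbf b-\mathbf b^*)+\frac12\cR^\circ$ near the minimizer, which is quadratic growth.

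For a general sequence we may assume $\delta_L\le1/3$. Choose $\chi$ equal to $y^2$ for large $|y|$, and with $\chi(1-2\delta_L)<\delta_L/(6L)$ for all $L$. To construct it, use a sum of bump functions supported away from $1$ with sufficiently small positive coefficients; each support contains $1-2\delta_L$ for only finitely many $L$. For $y>1-\delta_L$, \eqref{eq:kappa} gives
\[
\chi_L(y)\ge(\kappa_L-\kappa)(1-\delta_L)^2\ge(\kappa_L-\kappa)\big((1-2\delta_L)^2+\delta_L\big)>\chi_L(1-2\delta_L).
\]
Hence $y_L\le1-\delta_L$.
\end{proof}

Thus the order $1/L$ for $\err$ in Theorem~\ref{thm:min}(iii) is optimal, the exponent in (ii) has no universal positive lower bound, and analyticity cannot be weakened to smoothness. In the setting of \cite{hstw} itself, the assumptions $(A_1)$--$(A_3)$ imply no rate for the minimizers.

\section{Conclusion}\label{sec:conclusion}

We have made the deep-layer limit of the DNL learning problem quantitative. For locally Lipschitz losses the optimal values converge at the order $1/L$, and this order is attained for every architecture in the framework. With the quadratic penalty, minimizers of analytic models converge at an algebraic rate, and the rate is $1/L$ under quadratic growth.

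Two questions remain open. Our estimates use $p\ge2$, and we do not know the rate for $1<p<2$. We also do not know whether minimizers of analytic models converge at an algebraic rate under the cubic penalty, for which the \L ojasiewicz--Simon inequality below does not apply.

\appendix
\section{The \L ojasiewicz--Simon inequality}

We use the following Hilbert space case of \cite[Theorem~1]{feehan}, a result that goes back to \L ojasiewicz and Simon.

\begin{theorem}\label{thm:ls}
Let $\mathcal E$ be a real analytic function on a real Hilbert space, and let $u_*$ be a critical point at which the Hessian is Fredholm of index zero. Then there are $C,\varrho>0$ and $\beta\in[1/2,1)$ such that
\[
|\mathcal E(u)-\mathcal E(u_*)|^\beta\le C\|\nabla\mathcal E(u)\|\qquad\text{whenever }\|u-u_*\|<\varrho.
\]
\end{theorem}

\begin{thebibliography}{99}
\bibitem{he} He, K., Zhang, X., Ren, S., Sun, J.: Deep residual learning for image recognition. In: CVPR, pp.~770--778 (2016)
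\bibitem{densenet} Huang, G., Liu, Z., van der Maaten, L., Weinberger, K.Q.: Densely connected convolutional networks. In: CVPR, pp.~2261--2269 (2017)
\bibitem{vaswani} Vaswani, A., et al.: Attention is all you need. Adv. Neural Inf. Process. Syst. \textbf{30} (2017)
\bibitem{e} E, W.: A proposal on machine learning via dynamical systems. Commun. Math. Stat. \textbf{5}, 1--11 (2017)
\bibitem{haber} Haber, E., Ruthotto, L.: Stable architectures for deep neural networks. Inverse Problems \textbf{34}, 014004 (2017)
\bibitem{tvg} Thorpe, M., van Gennip, Y.: Deep limits of residual neural networks. Res. Math. Sci. \textbf{10}, 6 (2023). Preprint: arXiv:1810.11741
\bibitem{hgw} Huang, J., Gao, Y., Wu, C.: On dynamical system modeling of learned primal-dual with a linear operator $\mathcal K$: stability and convergence properties. Inverse Problems \textbf{40}, 075006 (2024)
\bibitem{linwu} Lin, X., Wu, C.: Deep-layer limit and stability analysis of the basic forward-backward-splitting induced network (II): learning problems. arXiv:2605.27133 (2026)
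\bibitem{hstw} Huang, J., Su, H., Tai, X.-C., Wu, C.: Mathematical modeling and convergence analysis of deep neural networks with dense layer connectivities in deep learning. arXiv:2510.02049 (2025)
\bibitem{celledoni} Celledoni, E., et al.: Structure preserving deep learning. arXiv:2006.03364 (2020)
\bibitem{huanyuan} Huan, C., Yuan, H.: A first-order mean field control analysis of Transformer layers under cross-entropy training. arXiv:2606.23235 (2026)
\bibitem{chaintron} Chaintron, L.-P., Chizat, L., Maass, J.: ResNets of all shapes and sizes: convergence of training dynamics in the large-scale limit. arXiv:2603.18168 (2026)
\bibitem{gibson} Gibson, W., Reisinger, C.: Outputs converge faster than hidden states in trained deep ResNets. arXiv:2611.36345 (2026)
\bibitem{dontchev} Dontchev, A.L., Hager, W.W.: The Euler approximation in state constrained optimal control. Math. Comp. \textbf{70}, 173--203 (2001)
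\bibitem{belbas} Belbas, S.A.: A new method for optimal control of Volterra integral equations. arXiv:math/0611243 (2006)
\bibitem{jin} Jin, D.: First-order convergence of finite-difference approximations to the minimum action for diffusions with multiplicative noise. arXiv:2611.19414 (2026)
\bibitem{wanglucier} Wang, J., Lucier, B.J.: Error bounds for finite-difference methods for Rudin--Osher--Fatemi image smoothing. SIAM J. Numer. Anal. \textbf{49}, 845--868 (2011)
\bibitem{day} Day, M.M.: Some more uniformly convex spaces. Bull. Amer. Math. Soc. \textbf{47}, 504--507 (1941)
\bibitem{evans} Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
\bibitem{feehan} Feehan, P.M.N., Maridakis, M.: \L ojasiewicz--Simon gradient inequalities for analytic and Morse--Bott functions on Banach spaces. J. Reine Angew. Math. \textbf{765}, 35--67 (2020). Preprint: arXiv:1510.03817
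\bibitem{makridakis} Makridakis, C., Nochetto, R.H.: Elliptic reconstruction and a posteriori error estimates for parabolic problems. SIAM J. Numer. Anal. \textbf{41}, 1585--1594 (2003)
\bibitem{rebjock} Rebjock, Q., Boumal, N.: Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv:2303.00096 (2023)
\end{thebibliography}

\end{document}
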